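\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\dd{{\rm d}}
\def\ii{{\rm i}}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\eps{\varepsilon}
\def\hatt{\widehat}

\title[How many jumps can be certified?]{How many jumps can be certified?\\ Sharp limits below the detection boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study lower confidence bounds for the number of jumps in a regression curve, observed at $n$ points in Gaussian noise of known variance. The energy of a jump is its squared standardised size times the length of its shorter adjacent window. Suppose there are about $n^\beta$ jumps, where $1/2<\beta<1$, and that at least half of them have energy $\lambda$ or more. Throughout the range $1/\log n\ll\lambda\ll\log n$, the largest fraction of the latter jumps that a confidence bound can be guaranteed to count is asymptotically one half. For knots of discrete splines of order $p$ the fraction is $p/(p+1)$. We also find the minimax squared separation for testing `at most $k$ jumps' against all mean vectors far from having $ck$ jumps, for $k\le n^{1-\delta}$ and fixed $c\ne2$. Its order is $\sqrt n+k\log n$ when $1\le c<2$, and $k/\log(1+k/\sqrt n)$ when $c>2$.
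\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Suppose that responses are recorded at design points $x_1<\cdots<x_n$, with
\begin{equation}
\label{eq:model}
y_i=m(x_i)+\sigma W_i\quad\text{for }i=1,\ldots,n,
\end{equation}
where the $W_i$ are independent and standard normal. In a jump regression model $m$ is constant on each of an unknown number of windows. Gr{\o}nneberg, Hermansen and Hjort (2026) derive two criteria, AJIC and BJIC, for choosing this number, keeping the jumps fixed as $n$ grows. They note that small jumps are hard to identify, they distinguish counting real discontinuities from approximating a smooth curve, and they leave tests for later work. The present paper asks what any method can say about the number of jumps when these are many and too weak to be found one by one.

The strength of a jump is measured by its energy: the squared jump size, in units of $\sigma$, times the number of observations in the shorter adjacent window. Locating many jumps requires energy of order $\log n$. Suppose there are about $n^\beta$ jumps, with $1/2<\beta<1$, and that nearly all have energy at least $\lambda$. We show that essentially half of them can be certified, by a lower confidence bound valid for every mean vector, as soon as $\lambda\gg1/\log n$. We also show that no method can guarantee more than half when $\lambda\ll\log n$. Thus the energy can grow by a factor of almost $\log^2n$ without changing the answer. The same holds for the knots of discrete splines of order $p$, with $p/(p+1)$ in place of $1/2$. The fraction is $2/3$ for broken lines, and $3/4$ for discrete quadratic splines, which are relatives of the bent cables of Chiu, Lockhart and Routledge (2006). Section \ref{sec:main} has the precise statements.

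The reason for the constant is easy to describe. A small step between two long windows, with a narrow bump nearby, uses three break points. If the step sits on an edge of the bump it uses two. The data can reveal the average number of bumps near such steps. They cannot reveal whether each step has one bump, or a few steps have them all. Repeating this ambiguity over many scales produces a factor of two.

That nothing worse can happen is shown in Section \ref{sec:count}, through an unbiased estimator of the number of visible branchings in a randomly shifted dyadic tree. Section \ref{sec:outside} treats the step function case outside model conditions, where the true curve is arbitrary. Least favourable priors are built in Section \ref{sec:priors}. In Section \ref{sec:tests} we derive minimax rates for testing the number of windows, and these change abruptly at the same factor of two. Section \ref{sec:remarks} has concluding remarks.

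Most theory for the number of jumps, from Yao (1988) and Bai and Perron (1998) onwards, concerns jumps that can be located. The logarithmic detection boundary is studied by Arias-Castro, Donoho and Huo (2005), Wang, Yu and Rinaldo (2020), and Verzelen et al.\ (2023). Our energy is the square of that in the last paper, up to a bounded factor. Without assumptions, complexity measures like this one admit only lower confidence bounds (Donoho, 1988). Such bounds are given by Frick, Munk and Sieling (2014) and Fryzlewicz (2024), who rely on individually significant intervals, and in a distribution-free setting by Hore and Ramdas (2026).

The closest work is that of Carpentier and Verzelen (2019), on the number of non-zero entries of a Gaussian mean. Using Fourier statistics that go back to Jin (2008), they show that $k$-sparsity can be tested at squared distance $k/\log(1+k/\sqrt n)$. We borrow both the Fourier device and their formulation of the problem, and the threshold $1/\log n$ has the same origin as theirs. In their model no factor is lost in $k$. Our results show that for jumps the same rate requires giving up a factor of two. For discrete distributions, Canonne et al.\ (2022) find the cost of testing for $k$ constant pieces up to logarithmic factors, a precision at which a transition of the present kind is not visible.

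\section{The counting problem}
\label{sec:main}

Write $\theta_i=m(x_i)$, and let $\|\cdot\|$ be the Euclidean norm.

\begin{assumption}
\label{ass:one}
The data follow (\ref{eq:model}), with $\theta\in\R^n$ arbitrary and $\sigma$ known. We scale so that $\sigma=1$.
\end{assumption}

Unknown $\sigma$ is taken up in Remark \ref{rem:sigma}. Fix an order $p\ge1$, put $n'=n-p+1$, and form the differences
$$\mu_i=\sum_{j=0}^p(-1)^{p-j}\binom pj\theta_{i+j}\quad\text{for }0<i<n'.$$
An index $i$ with $\mu_i\ne0$ is a {\it knot}. For $p=1$ the knots are the jumps, whatever the design. For $p\ge2$ and equidistant design they are the knots of $\theta$ viewed as a discrete spline of degree $p-1$. Let $h_i$ be the distance from knot $i$ to the nearest other knot or end point $0,n'$. The {\it energy} of the knot is $\mu_i^2h_i^{2p-1}$. We write $K=K(\theta)$ for the number of knots, and $K_\lambda=K_\lambda(\theta)$ for the number with energy at least $\lambda$. A statistic $\hatt K$ is a {\it lower confidence bound} of level $1-\alpha$ if $P_\theta(\hatt K>K)\le\alpha$ for all $\theta\in\R^n$.

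\begin{theorem}
\label{thm:count}
Under Assumption \ref{ass:one}, fix $p\ge1$ and $\eps,\delta\in(0,1/2)$. There are positive constants $B$ and $\kappa$ such that the following hold as $n\to\infty$.

{\rm (a)} There is a statistic $\hatt K$ for which
\begin{equation}
\label{eq:main}
\frac p{p+1}K_{B/\log n}-\eps K-n^{1/2+\delta}\le\hatt K\le K
\end{equation}
with probability tending to one, uniformly over $\theta\in\R^n$. For $p=1$ the statistic can be chosen so that $\eps K_{B/\log n}$ replaces $\eps K$.

{\rm (b)} Let $k\to\infty$ with $k\le n^{1-\delta}$, and let $\hatt K$ be any lower confidence bound of level $1-\alpha$. There are mean vectors with $k\le K_{\kappa\log n}\le K\le(1+\eps)k$ for which
$$P_\theta\Bigl\{\hatt K>\Bigl(\frac p{p+1}+\eps\Bigr)k\Bigr\}\le\alpha+o(1).$$

{\rm (c)} With $k$ and $\hatt K$ as in {\rm (b)}, there are mean vectors with $k\le K_{\kappa/\log n}=K\le2k$ for which $P_\theta(\hatt K>\eps k)\le\alpha+o(1)$.
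\end{theorem}

To read the theorem, take $k=n^\beta$ with $1/2<\beta<1$, and consider the signals with $k\le K_\lambda\le K\le2k$. Let $f^*$ be the supremum of those $f$ for which some lower confidence bound is at least $fk$ with probability tending to one, uniformly over these signals. Then
$$f^*=\begin{cases}0&\text{if }\lambda\ll1/\log n,\\ p/(p+1)&\text{if }1/\log n\ll\lambda\ll\log n,\\ 1&\text{if }\lambda\gg\log n.\end{cases}$$
The last line is the familiar detection regime; see Remark \ref{rem:high}.

The second result concerns $p=1$. Let
$$R_k(\theta)=\min\{\|\theta-s\|^2\colon K(s)\le k\}$$
be the error of the best step approximation with at most $k$ jumps. For $c\ge1$, consider testing
\begin{equation}
\label{eq:test}
K(\theta)\le k\quad\text{against}\quad R_{ck}(\theta)\ge\rho^2.
\end{equation}
The case $c=1$ is the goodness-of-fit problem for the model with $k+1$ windows. Let $\rho_c^2(n,k)$ be the infimum of those $\rho^2$ for which some test has maximal error probabilities of the two kinds adding to at most $\alpha$.

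\begin{theorem}
\label{thm:test}
Under Assumption \ref{ass:one}, let $p=1$ and fix $\alpha,\delta\in(0,1)$ and $c\ge1$ with $c\ne2$. For all large $n$ and all integers $1\le k\le n^{1-\delta}$,
$$\rho_c^2(n,k)\asymp\begin{cases}\sqrt n+k\log n&\text{if }1\le c<2,\\ k/\log(1+k/\sqrt n)&\text{if }c>2,\end{cases}$$
with constants depending only on $\alpha,\delta,c$.
\end{theorem}

Below, $C$ denotes constants that may depend on $p$ and on fixed tuning constants. They never depend on $n$, $k$, $\theta$, $\lambda$ or the frequency $\omega$ introduced next.

\section{Counting the branchings}
\label{sec:count}

\subsection{The statistic}

We first record the Fourier device in the form needed.

\begin{lemma}
\label{lem:fourier}
Let $F(\theta)=\int\exp(\ii\langle\xi,\theta\rangle)\,\nu(\dd\xi)$ be nonnegative on $\R^n$, where $\nu$ is a symmetric signed measure of total variation at most $4$, supported on $\|\xi\|\le R$. Then
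$$\hatt F=\int\exp(\ii\langle\xi,y\rangle+\tfrac12\|\xi\|^2)\,\nu(\dd\xi)$$
is unbiased for $F(\theta)$, with variance at most $8R^2F(\theta)+8R^4\exp(R^2)$.
\end{lemma}

\begin{proof}
The normal characteristic function gives unbiasedness, and
$$\Var\,\hatt F=\iint\exp(\ii\langle\xi-\xi',\theta\rangle)\{\exp\langle\xi,\xi'\rangle-1\}\,\nu(\dd\xi)\,\nu(\dd\xi').$$
The linear term of the braces contributes $\|\nabla F(\theta)\|^2$, and the remainder at most $8R^4\exp(R^2)$. Since $F\ge0$ and its Hessian has norm at most $4R^2$, we have $\|\nabla F\|^2\le8R^2F$.
\end{proof}

Let $H$ be the integer with $n\le2^H<2n$, and let $u$ be uniform on $(0,2^H)$. The {\it grid intervals} are the open intervals $(u+j\ell,u+(j+1)\ell)$, where $j\in\Z$ and $\ell\le2^H$ is an integer power of two. Almost surely no integer is an end point of one.

Fix $\eta=2^{-g}$ with $g$ a positive integer. Choose a taper $\chi$ which vanishes outside $(0,1)$, equals one on $[\eta,1-\eta]$, and has a Lipschitz derivative of order $p-1$. For $p=1$ we take $\chi$ linear on $[0,\eta]$ and $[1-\eta,1]$. For $I=(a,a+\ell)\subset(0,n')$ with $\ell\ge1$, put $t_i=(i-a)/\ell$ and
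\begin{equation}
\label{eq:A}
A_j(I)=\ell^{p-1/2}\sum_{i\in I}\mu_it_i^j\chi(t_i)\quad\text{for }j=0,\ldots,p-1.
\end{equation}
Summation by parts shows that this is a linear form in at most $\ell+p+1$ consecutive coordinates of $\theta$, with coefficients bounded by $C\ell^{-1/2}$. Its coefficient vector therefore has norm at most $C$.

For a frequency $\omega>0$ define
$$G(I)=1-\prod_{j=0}^{p-1}\Bigl\{\frac{\sin(\omega A_j(I))}{\omega A_j(I)}\Bigr\}^2.$$
Then $0\le G(I)\le1$, with $G(I)=0$ if $I$ contains no knot, and
\begin{equation}
\label{eq:Glarge}
G(I)\ge1-\{\omega\max_j|A_j(I)|\}^{-2}.
\end{equation}
With $I'$ and $I''$ denoting the halves of $I$, our counting functional is
$$\Psi(\theta)=\E_u\Psi_u(\theta),\quad\text{where}\quad\Psi_u(\theta)=\sum_IG(I')G(I'').$$
The sum is over grid intervals $I\subset(0,n')$ of length at least two. Since $(\sin z/z)^2$ is the characteristic function of a distribution on $[-2,2]$, Lemma \ref{lem:fourier} applies to each term, with $R=C\omega$. Let $\hatt\Psi$ be the sum of the resulting estimators, averaged over $u$.

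Call a grid interval {\it branching} if both halves contain knots. The knots lie in at most two grid intervals of length $2^H$, and a binary tree has one more leaf than it has branchings. The number of branching intervals is hence between $K-2$ and $K$.

\begin{lemma}
\label{lem:psi}
For every $\theta$ and $\omega$ we have $0\le\Psi\le K$ and
\begin{equation}
\label{eq:mse}
\E(\hatt\Psi-\Psi)^2\le C\{\omega^2\Psi\log n+n\omega^4\exp(C\omega^2)\}.
\end{equation}
\end{lemma}

\begin{proof}
Only branching intervals contribute to $\Psi_u$, each at most one. Next fix $u$, and let $\Psi_{u,\ell}$ be the contribution from intervals of length $\ell$. It has at most $n/\ell$ terms, and the estimator of each is independent of all but a bounded number of the others. By Lemma \ref{lem:fourier} the estimator of $\Psi_{u,\ell}$ has variance at most $C\{\omega^2\Psi_{u,\ell}+(n/\ell)\omega^4\exp(C\omega^2)\}$. Add the standard deviations over the at most $H$ lengths, use Cauchy--Schwarz on the first terms, and average over $u$ by Jensen's inequality.
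\end{proof}

\subsection{How many branchings are visible?}

A branching can be missed because the knots in one half cancel each other. Exact cancellation of $p$ moments takes $p+1$ knots. The next lemma shows that approximate cancellations, nested over any number of scales, each use up $p+1$ knots of high energy or one of low energy.

Let $A_j^*(I)$ be (\ref{eq:A}) without the taper, defined for every grid interval. Given $\lambda$, call $I$ {\it light} if $\max_j|A_j^*(I)|<\tau\sqrt\lambda$. Call a branching interval {\it visible} if neither half is light.

\begin{lemma}
\label{lem:tree}
If $\tau=\tau(p)>0$ is small enough, then for every $\theta$ and $\lambda>0$ at least $pK_\lambda/(p+1)-2$ branching intervals are visible.
\end{lemma}

\begin{proof}
Select one light half from each branching interval that is not visible. A knot is {\it owned} by the smallest selected interval containing it, if there is one. Every selected interval owns a knot. Indeed, starting from it we can keep passing to a half which contains a knot and is not selected, until a single knot remains.

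We claim that no selected interval $I$ owns just $d\le p$ knots $\gamma_1,\ldots,\gamma_d$, all with energy at least $\lambda$. Suppose that one does. Put
$$w_i=|\mu_{\gamma_i}|\prod_{j\ne i}|\gamma_i-\gamma_j|,$$
number the knots so that $w_1$ is largest, and let $Q(t)=\prod_{j=2}^d(t-\gamma_j)$. Let $\mathcal J$ consist of $I$ and the maximal selected intervals strictly inside $I$. The knots owned by $I$ are those remaining when the latter intervals are removed. Since all $J\in\mathcal J$ are light and $Q$ has degree less than $p$,
\begin{equation}
\label{eq:w1}
w_1\le\sum_{J\in\mathcal J}\Bigl|\sum_{t\in J}\mu_tQ(t)\Bigr|
\le C\tau\sum_{J\in\mathcal J}\sqrt\lambda\,|J|^{1/2-p}\sup_J|Q|,
\end{equation}
with $C$ depending only on $p$.

If $J\ne I$, the descent above shows that the sibling of $J$ contains some $\gamma_i$, and we attach $J$ to such a knot. We attach $I$ to $\gamma_1$. Each $\gamma_i$ has at most one attached interval of each length. If $J$ is attached to $\gamma_i$, the parent of $J$ contains $\gamma_i$ and another knot, so that
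$$z=2|J|/h_{\gamma_i}\ge1\quad\text{and}\quad|t-\gamma_i|\le zh_{\gamma_i}\ \text{ for }t\in J.$$
Now $h_{\gamma_i}\le|\gamma_i-\gamma_j|$ for $j\ne i$. Hence, on $J$, we have $|t-\gamma_j|\le2z|\gamma_i-\gamma_j|$ for $j\ne i$, and also $|t-\gamma_i|\le z|\gamma_i-\gamma_1|$ if $i\ne1$. Together with the energy condition this gives
$$\sup_J|Q|\le(2z)^{p-1}\prod_{j\ne i}|\gamma_i-\gamma_j|,\qquad
\sqrt\lambda\,|J|^{1/2-p}\le|\mu_{\gamma_i}|(2/z)^{p-1/2}.$$
The term for $J$ in the last sum of (\ref{eq:w1}) is thus at most $Cz^{-1/2}w_i$. Summing a geometric series for each $i$ gives $w_1\le C\tau w_1$, which is false for small $\tau$. The claim follows.

So every selected interval owns either a knot of energy below $\lambda$ or at least $p+1$ knots of energy at least $\lambda$. There are therefore at most $K-K_\lambda+K_\lambda/(p+1)$ selected intervals. Subtract this from $K-2$.
\end{proof}

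\subsection{The effect of the taper}

Call a branching interval $I$ {\it clean} if no knot is within $\eta|I|$ of its end points or its midpoint. On its halves the taper then has no effect. The random shift makes most branchings clean, much as with the random dyadic grids of Nazarov, Treil and Volberg (2003).

\begin{lemma}
\label{lem:clean}
The expected number of branching intervals that are not clean is at most $46g\eta K$.
\end{lemma}

\begin{proof}
The knots divide the line into gaps, at most $K$ of them bounded. The midpoint of a branching interval $I$ lies in a bounded gap $S\subset I$. If $I$ is not clean, its midpoint or one of its end points lies in a gap $S'$, within $\eta\ell$ of an end of $S'$, where $\ell=|I|$. We distinguish three cases.

(i) Suppose $\ell>|S|/\eta$. For given $S$ and $\ell$, a midpoint falls in $S$ with probability at most $|S|/\ell$. The sum over these $\ell$ is at most $2\eta$.

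(ii) Suppose $|S'|\le\ell$. For given $S'$ and $\ell$, the expected number of such intervals is at most $3\min(|S'|/\ell,2\eta)$. The sum over $\ell\ge|S'|$ is at most $6(g+1)\eta$.

(iii) Otherwise $|S|\le\ell\le|S|/\eta$, which leaves at most $g+1$ lengths for each $S$. Also, $S'$ is the nearest gap longer than $\ell$ on the left or on the right of $S$. Given $S$ and $\ell$ there are thus at most four relevant ends. Each is within $\eta\ell$ of $u+(\ell/2)\Z$ with probability at most $4\eta$.

The total is at most $\{2+22(g+1)\}\eta K\le46g\eta K$.
\end{proof}

\begin{lemma}
\label{lem:lower}
For all $s\in\R^n$ and $\lambda,\omega>0$,
\begin{equation}
\label{eq:lower}
\Psi(s)\ge\frac p{p+1}K_\lambda(s)-\Bigl(46g\eta+\frac8{\tau^2\omega^2\lambda}\Bigr)K(s)-2H-2.
\end{equation}
If $p=1$, then for every $\theta$ the right hand side minus $8g\|\theta-s\|^2/(\eta\tau^2\lambda)$ is a lower bound for $\Psi(\theta)$.
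\end{lemma}

\begin{proof}
Apply Lemmas \ref{lem:tree} and \ref{lem:clean} to $s$. At most $2H$ branching intervals fail to lie in $(0,n')$. For a clean and visible one in this range, both halves have $\max_j|A_j|\ge\tau\sqrt\lambda$. Even with half this value, (\ref{eq:Glarge}) shows that the interval contributes at least $1-8/(\tau^2\omega^2\lambda)$. This proves (\ref{eq:lower}).

Let $p=1$, and view $\theta$ as the function equal to $\theta_i$ on $(i-1,i]$. Then $A_0(I)$ is the integral of $\theta$ against a function with mean zero and squared $L^2$ norm $2/\eta$, constant on each of the $2^g$ equal parts of $I$. That function lies in the span of the Haar functions of the first $g$ generations in $I$. By Bessel's inequality, the values $A_0(I)^2$ computed for $\theta-s$ add to at most $(2g/\eta)\|\theta-s\|^2$. Discard the branching intervals having a half where this value exceeds $\tau^2\lambda/4$, and argue as before.
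\end{proof}

\begin{proof}[Proof of (\ref{eq:main})]
Choose $g$ with $46g\eta\le\eps/2$, and let $\omega^2=a\log n$. For a small enough constant $a$, (\ref{eq:mse}) and $\Psi\le n$ show that $|\hatt\Psi-\Psi|\le\frac14n^{1/2+\delta}$ with probability tending to one, uniformly in $\theta$. Put $\hatt K=\hatt\Psi-\frac12n^{1/2+\delta}$. Now use $\Psi\le K$, and (\ref{eq:lower}) with $\lambda=B/\log n$ and $B\ge16/(\tau^2a\eps)$.
\end{proof}

\begin{remark}
\label{rem:sigma}
If attention is restricted to $K\le n^{1-\delta}$, then (\ref{eq:main}) can be achieved with $\sigma$ unknown, energies being measured in units of $\sigma^2$. Let $\hatt\sigma$ be the normalised median of the absolute $p$th differences of $y$ over disjoint blocks of $p+1$ points. At most $K$ of these have non-zero mean, so $\hatt\sigma/\sigma-1=O_{\rm pr}(K/n+n^{-1/2})$ uniformly. Divide the data by the power of two nearest to $\hatt\sigma$. With probability tending to one this is one of two fixed numbers, so it can be treated as fixed.

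Let $v$ and $\hatt v$ be the true and estimated variances after this division. Let $\hatt\Psi(v)$ use the factor $\exp(v\|\xi\|^2/2)$ in Lemma \ref{lem:fourier}. The mean of its derivative $\hatt\Psi'(v)$ is minus half the Laplacian of $\Psi$. A term whose interval contains no knot vanishes to fourth order, so this mean is $O(K\log^2n)$. Each term of $\hatt\Psi'$ and $\hatt\Psi''$ is bounded by $Cn^{Ca}$. Hence $\hatt\Psi'(v)$ has standard deviation $O(n^{1/2+Ca})$, as in Lemma \ref{lem:psi}, and $\hatt\Psi''=O(n^{1+Ca})$. Taylor expansion gives
$$\hatt\Psi(\hatt v)-\hatt\Psi(v)=O_{\rm pr}\{(1+K^2/n)n^{Ca}\}=o_{\rm pr}(K+\sqrt n)$$
for small $a$. Thus $(1-\eps)\hatt\Psi(\hatt v)-\frac12n^{1/2+\delta}$ satisfies (\ref{eq:main}), with $3\eps$ for $\eps$ and a larger $B$.
\end{remark}

\begin{remark}
\label{rem:high}
The usual scan explains why $f^*=1$ for $\lambda\gg\log n$. Compute $A_0$ from the data for all intervals in $(0,n')$ with integer midpoint and length. With probability tending to one all errors are below $C\sqrt{\log n}$. The largest number of disjoint intervals exceeding this threshold is then at most $K$. It is at least $K_\lambda$ when $\lambda>4C^2\log n$, as the intervals $(i-h_i/2,i+h_i/2)$ show.
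\end{remark}

\section{The step function case, outside model conditions}
\label{sec:outside}

In this section $p=1$. The bound (\ref{eq:lower}) is of no use when $K$ is much larger than $K_\lambda$, as for a curve with smooth parts. We therefore add a second functional, which measures complexity only up to a constant factor but does so for every curve.

View $\theta$ as a function on $(0,n]$ as before, with primitive $\Theta$, and put
$$D_\ell(x)=\ell^{-1/2}\{\Theta(x+\ell)-2\Theta(x)+\Theta(x-\ell)\}\quad\text{for }\ell\le x\le n-\ell.$$
Let $\phi(z)=z^{-2}\sin^4z$. Then $\phi(z)\le\min(z^2,z^{-2})$, and $\phi(z)\ge z^2/2$ for $|z|\le1$. Define
$$T(\theta)=\sum_\ell\frac1\ell\int_\ell^{n-\ell}\phi(\omega D_\ell(x))\,\dd x,$$
summing over all powers of two up to $n/2$, including those below one. We have $T=\E_uT_u$, where $T_u$ is the sum of $\phi(\omega D_\ell(x))$ over the {\it grid pairs} $(\ell,x)$, those with $x\in u+\ell\Z$.

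\begin{lemma}
\label{lem:Tupper}
There is an absolute constant $C_1$ such that $T\le C_1K$.
\end{lemma}

\begin{proof}
If $K=0$ then $T=0$, so let $K\ge1$. At scale $\ell$ call a window long if its length exceeds $2\ell$, and otherwise short. Consider first the $x$ for which one of $x-\ell,x,x+\ell$ is in a short window. A window of length $b$ accounts for at most $3\sum_{\ell\ge b/2}b/\ell\le12$ in this way.

For the other $x$, either all three points are in one window, and $D_\ell(x)=0$, or they lie in two windows $S,S'$ that are consecutive among the long ones. As $\ell$ increases, each window that becomes short creates at most one new such pair. So at most $2K+1$ pairs occur in all.

Fix a pair, with $S$ on the left, and let $x\in S$; the other case is symmetric. Then $\ell^{1/2}D_\ell(x)$ is the difference, at $x+\ell$, of the affine functions that agree with $\Theta$ on $S'$ and on $S$. Also, $x+\ell$ is within $\ell$ of the left end of $S'$. The contribution is therefore at most
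$$\sum_\ell\int_0^1\phi(a\ell^{-1/2}+b\ell^{1/2}v)\,\dd v$$
for some $a,b$ not depending on $\ell$. Put $w=\max(|a|\ell^{-1/2},|b|\ell^{1/2})$. The integral is at most $4w^2$. It is also at most $8/w$: use $\int\phi\le4$ if $|b|\ell^{1/2}\ge w/2$, and otherwise note that the argument has size at least $w/2$. Finally, $\min(w^2,1/w)$ has a uniformly bounded sum along each of the two geometric progressions defining $w$.
\end{proof}

Conversely, $T$ controls the Potts functional
$$\Phi(\lambda)=\min_{s\in\R^n}\{K(s)+\|\theta-s\|^2/\lambda\}.$$

\begin{lemma}
\label{lem:Tlower}
We have $\Phi(\omega^{-2})\le CT$, with $C$ absolute.
\end{lemma}

\begin{proof}
Fix $u$ with $T_u\le T$. Let $X$ be the set of centres $x$ of grid pairs with $1/3<\omega|D_\ell(x)|\le1$. Then $|X|\le18T$. The identity
$$D_\ell(x)=2^{-1/2}\{D_{\ell/2}(x-\ell/2)+2D_{\ell/2}(x)+D_{\ell/2}(x+\ell/2)\}$$
shows that one of the three coefficients on the right has size at least $|D_\ell(x)|/3$. Also, $D_\ell\to0$ uniformly as $\ell\to0$. If $\omega|D_\ell(x)|>1$ for a grid pair, following the largest coefficient downwards therefore leads to a point of $X$ in $(x-\ell,x+\ell)$.

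For a component $S$ of $(0,n)\setminus X$, let $\Sigma_S$ be the sum of $D_\ell(x)^2$ over grid pairs with $(x-\ell,x+\ell)\subset S$. All these pairs have $\omega|D_\ell(x)|\le1$, so $\sum_S\Sigma_S\le2T/\omega^2$. With $\bar\theta_S$ denoting the average over $S$, we claim that
\begin{equation}
\label{eq:poincare}
\int_S(\theta-\bar\theta_S)^2\,\dd x\le C\Sigma_S.
\end{equation}

Let $I_0$ be a longest grid interval in $S$. The part of $S$ to its right has length less than $2|I_0|$. The binary expansion of this length tiles that part with successive grid intervals $I_1,I_2,\ldots$, where $|I_1|\le|I_0|$ and $|I_{j+1}|\le|I_j|/2$ for $j\ge1$. Put $v_j^2=\int_{I_j}(\theta-\bar\theta_{I_j})^2\,\dd x$. Haar expansion gives $\sum_jv_j^2\le\Sigma_S$. If $z_j$ is the common end point of $I_{j-1}$ and $I_j$, then
$$b_j=|I_j|^{1/2}|\bar\theta_{I_j}-\bar\theta_{I_{j-1}}|\le|D_{|I_j|}(z_j)|+v_{j-1},$$
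whence $\sum_jb_j^2\le4\Sigma_S$. Moreover,
$$|I_j|^{1/2}|\bar\theta_{I_j}-\bar\theta_{I_0}|\le\sum_{i=1}^j2^{-(j-i)/2}b_i.$$
Young's convolution inequality, and the same argument to the left of $I_0$, give (\ref{eq:poincare}).

The function $s$ equal to $\bar\theta_S$ on each $S$ has at most $18T$ jumps and squared $L^2$ error at most $CT/\omega^2$. This error is the average over $v\in(0,1)$ of $\sum_i\{\theta_i-s(i-v)\}^2$. For some $v$, the vector with coordinates $s(i-v)$ therefore has both properties.
\end{proof}

Now put $\Lambda=\max(\Psi,T/C_1)$, so that $\Lambda\le K$. We estimate $T$ term by term using Lemma \ref{lem:fourier}. Scales $\ell\ge1$ are handled as in Lemma \ref{lem:psi}. At a scale $\ell<1$, only the at most $2n$ grid pairs with an integer in $(x-\ell,x+\ell)$ give non-zero linear forms, and these have $R\le C\omega\sqrt\ell$. The standard deviations from these scales are thus bounded by geometric series, and $\hatt T$ satisfies the analogue of (\ref{eq:mse}). For $\hatt\Lambda=\max(\hatt\Psi,\hatt T/C_1)$ we obtain
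\begin{equation}
\label{eq:mse2}
\E(\hatt\Lambda-\Lambda)^2\le C\{\omega^2\Lambda\log n+n\omega^4\exp(C\omega^2)\}.
\end{equation}

\begin{proposition}
\label{prop:approx}
For each $\eps>0$ there are $g$ and $B_0$ such that, for all large $n$ and all $\theta\in\R^n$, $\omega>0$ and $k\ge\log^2n$,
$$\Lambda(\theta)\le k\quad\text{implies}\quad R_{(2+\eps)k}(\theta)\le B_0k/\omega^2.$$
\end{proposition}

\begin{proof}
By Lemma \ref{lem:Tlower}, $\Phi(\omega^{-2})\le C_2k$ with $C_2$ absolute. Let $M$ be a positive integer. As $\Phi$ is nonnegative and nonincreasing, one of the values $\lambda=2^j/\omega^2$ with $M\le j<2M$ has $\Phi(\lambda)-\Phi(2\lambda)\le C_2k/M$. Let $s$ attain $\Phi(\lambda)$. Using $s$ as a candidate for $\Phi(2\lambda)$ we find
$$K(s)\le C_2k\quad\text{and}\quad\|\theta-s\|^2/\lambda\le2C_2k/M.$$

The levels of $s$ are the window averages of $\theta$. Merging two adjacent windows, with lengths $n_1,n_2$ and level difference $b$, raises the error by $b^2n_1n_2/(n_1+n_2)\le b^2\min(n_1,n_2)$. By optimality every jump of $s$ has energy at least $\lambda$. Lemma \ref{lem:lower} now gives
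$$k\ge\Psi(\theta)\ge\frac{K(s)}2-\Bigl(46g\eta+\frac8{\tau^22^M}+\frac{16g}{\eta\tau^2M}\Bigr)C_2k-2H-2.$$
Taking first $g$, then $M$, and then $n$ large yields $K(s)\le(2+\eps)k$. Finally, $\|\theta-s\|^2\le C_24^Mk/\omega^2$.
\end{proof}

Energies and approximation errors are linked by
\begin{equation}
\label{eq:link}
R_k(\theta)\ge\tfrac14\lambda\{K_\lambda(\theta)-k\}.
\end{equation}
Indeed, the intervals $(i-h_i/2,i+h_i/2)$ around the jumps are disjoint. A competitor with $k$ jumps is constant on all but $k$ of them, and on each of these has integrated squared error at least $\mu_i^2h_i/4$.

\begin{proof}[End of proof of Theorem \ref{thm:count}(a)]
Take $\omega^2=a\log n$ with $a$ small, and $\hatt K=\hatt\Lambda-\frac12n^{1/2+\delta}$. Proposition \ref{prop:approx} and (\ref{eq:link}), with $\lambda=B/\log n$, give
$$K_\lambda\le\{2+\eps+4B_0/(aB)\}\max(\Lambda,\log^2n).$$
For large $B$ this means $(\frac12-\eps)K_\lambda-\log^2n\le\Lambda\le K$. Now apply (\ref{eq:mse2}) and Chebyshev's inequality.
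\end{proof}

\section{Least favourable priors}
\label{sec:priors}

We return to general $p$. The aim is to find two priors for $\theta$ that give nearly the same distribution of $y$ but different numbers of knots. Moment matching is a standard tool for this; see Lepski, Nemirovski and Spokoiny (1999). Here we match the moments of the offspring number in a branching process.

\subsection{Two offspring distributions}

Integer distributions of the following kind were used by Raskhodnikova et al.\ (2009) for the support size problem.

\begin{lemma}
\label{lem:offspring}
For every integer $L\ge1$ and $\eps'>0$ there are finitely supported distributions $\nu_0,\nu_1$ on $\{0,1,\ldots\}$, with mean one and the same first $L$ moments, such that $\nu_0(1)>1-\eps'$ and $\nu_1(0)>1-\eps'$.
\end{lemma}

\begin{proof}
For an integer $M\ge2$, let $c_1,\ldots,c_L$ be the Lagrange weights with $Q(1)=\sum_ic_iQ(M^i)$ for all polynomials $Q$ of degree less than $L$. From $c_i=\prod_{j\ne i}(1-M^j)/(M^i-M^j)$ we see that $c_1\to1$ and the other weights tend to zero as $M\to\infty$. Put $b=\sum_ic_i^+=1+\sum_ic_i^-$, and set
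$$\nu_0(1)=1/b,\quad\nu_0(M^i)=c_i^-/(bM^i),\quad\nu_1(M^i)=c_i^+/(bM^i),$$
with the remaining mass at zero. Both means are one, and $NQ(N)$ has the same expectation under both distributions. Finally $b\to1$ and $\nu_1(0)\ge1-1/M$.
\end{proof}

The next lemma says that the data see little beyond the first moments of the number of diffuse components in a signal.

\begin{lemma}
\label{lem:mayer}
Let $X,X_1,X_2,\ldots$ be i.i.d.\ random vectors with $\|X\|^2\le b$, and suppose that $\E|\langle X,v\rangle|\le\zeta\le1$ whenever $\|v\|^2\le b$. Let $\nu_0,\nu_1$ be distributions on $\{0,\ldots,N_0\}$ with the same first $L$ moments. Let $P_j$ be the law of $X_1+\cdots+X_N+W$, where $N\sim\nu_j$, $W$ is standard normal, and all variables are independent. Then
$$\|P_0-P_1\|_1^2\le4\{2\exp(b)\}^{N_0^2}\zeta^{L+1}.$$
\end{lemma}

\begin{proof}
Put $\nu=\nu_0-\nu_1$, let the $X_j'$ be independent copies, and write $f_{ij}=\exp\langle X_i,X_j'\rangle-1$. Cauchy--Schwarz with respect to the standard normal density gives
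$$\|P_0-P_1\|_1^2\le\sum_{N,N'}\nu(N)\nu(N')\,\E\prod_{i\le N,\,j\le N'}(1+f_{ij}).$$
Expand the product over sets of pairs $(i,j)$, as in a Mayer expansion. By symmetry, the sets using exactly $d$ values of $i$ contribute $\binom Nd$ times a number depending only on $d$ and $N'$. For $d\le L$ this is annihilated by $\nu$.

For a set with $d>L$, keep one pair for each value of $i$ and use $|f_{ij}|\le\exp(b)|\langle X_i,X_j'\rangle|$. Bound the other factors by $\exp(b)$. Given the $X_j'$, the retained factors are independent, so the expectation is at most $\exp(bN_0^2)\zeta^{L+1}$ in size. There are at most $2^{N_0^2}$ sets, and $\sum_N|\nu(N)|\le2$.
\end{proof}

\subsection{Knots hidden inside other knots}

\begin{proposition}
\label{prop:priors}
For $\eps,\delta\in(0,1)$ there is $\kappa>0$ with the following property. If $k\to\infty$ with $k\le n^{1-\delta}$, and $\lambda=\kappa\log n$, there are priors $\pi_0,\pi_1$ whose marginal laws for $y$ have total variation distance tending to zero, and with probability tending to one
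\begin{align*}
\frac p{p+1}k\le K_\lambda\le K&\le\Bigl(\frac p{p+1}+\eps\Bigr)k&&\text{under }\pi_0,\\
k\le K_\lambda\le K&\le(1+\eps)k&&\text{under }\pi_1.
\end{align*}
\end{proposition}

\begin{proof}
{\it The construction.} Fix a large depth $d$ and a small $\eps'$. Put $\gamma=\delta/(4d)$, choose $L\ge12/\gamma$, and take $\nu_0,\nu_1$ from Lemma \ref{lem:offspring}, supported on $\{0,\ldots,N_0\}$. Constants $C$ may depend on these choices, but not on $\kappa$. For $j=0,\ldots,d$ set
$$r=\lfloor n^\gamma\rfloor,\quad w_j=r^{2j},\quad a_j=2^{p+1}\sqrt\lambda\,w_j^{1/2-p}.$$
Let $V_x$ be the vector with coordinates $\binom{i-x-1}{p-1}$ for $i>x$ and zero otherwise. It has a single knot, at $x$, with $\mu_x=1$.

A {\it site} has a level $j$, a position $x$ and a weight $q$, and generates a random vector $Z_j(x,q)$. At level zero, $Z_0(x,q)=qV_x$, and we put $N=0$. At level $j\ge1$ we draw an offspring number $N$ and set
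$$Z_j(x,q)=qV_x+X_1+\cdots+X_N,$$
where the summands are independent copies of
\begin{equation}
\label{eq:particle}
X=\sum_{i=0}^pZ_{j-1}(z+iw_{j-1},q_i)-qV_x.
\end{equation}
Here $z$ is uniform on $x+(p+1)w_{j-1}\{1,\ldots,r\}$, and given $z$ the $p+1$ new sites develop independently. Their weights are
$$q_i=(-1)^i\binom pia_{j-1}+qc_i,$$
where $c_p=0$ and $c_0,\ldots,c_{p-1}$ are the Lagrange weights for extrapolating from the first $p$ new positions to $x$. Consequently
\begin{equation}
\label{eq:carry}
\sum_{i=0}^pq_iQ(z+iw_{j-1})=qQ(x)\quad\text{for polynomials $Q$ of degree less than }p.
\end{equation}

Put $S_d=\sum_{j=0}^d(p+1)^j$ and $t=\lceil(1+\eps/2)k/S_d\rceil$. The mean vector is a sum over $t$ independent trees,
$$\theta=\sum_{i=1}^tZ_d(iw_d,a_d).$$
There is room for these, since $(t+1)w_d=o(n)$. Under $\pi_0$ all offspring numbers have law $\nu_0$, and under $\pi_1$ they have law $\nu_1$.

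{\it Counting the knots.} We have $|c_i|\le Cr^{p-1}$ and $a_j=r^{1-2p}a_{j-1}$. For large $n$, induction gives two facts about a site of level $j$: its weight satisfies $a_j/2\le|q|\le2^{p+1}a_j$, and its descendants lie in $(x,x+w_j/2]$.

The site contributes $(1-N)q$ to $\mu_x$. Hence $K$ is at most the number of sites with $N\ne1$. Call a tree regular if none of its sites draws the same $z$ twice. This has probability $1-O(1/r)$. In a regular tree, consider a site of level $j$ with $N=0$. Its ancestors are at least $w_j$ away. Any other site belongs to a different family at some level $i\ge j$. The founders of the two families are at least $w_i$ apart, and each family extends at most $w_i/2$ to the right. The site is thus a knot with spacing at least $w_j/2$, and its energy is at least $(a_j/2)^2(w_j/2)^{2p-1}\ge\lambda$.

As $\E N=1$, a tree has on average $(p+1)^{d-j}$ sites of level $j$. Tree sizes are bounded and $t\to\infty$, so the law of large numbers gives, up to terms $o_{\rm pr}(1)$,
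\begin{align*}
(p+1)^d\le K_\lambda/t\le K/t&\le(p+1)^d+\eps'S_d&&\text{under }\pi_0,\\
(1-\eps')S_d\le K_\lambda/t\le K/t&\le S_d&&\text{under }\pi_1.
\end{align*}
Since $(p+1)^d/S_d$ decreases to $p/(p+1)$, the stated bounds follow for large $d$ and small $\eps'$.

{\it Comparing the marginals.} For $i>x$, the $i$th coordinate of $V_x$ is a polynomial in $x$ of degree $p-1$. By (\ref{eq:carry}) and induction, the vector $X$ of (\ref{eq:particle}) therefore vanishes outside $(x,z]$ and the slot $(z,z+(p+1)w_{j-1}]$. On $(x,z]$ it equals $-qV_x$, with squared norm at most
$$q^2(z-x)^{2p-1}\le C\lambda/r.$$
On the slot, $\sum_iq_iV_{z+iw_{j-1}}-qV_x$ is bounded by $Ca_{j-1}w_{j-1}^{p-1}$, and so has squared norm at most $C\lambda$. To this are added at most $(p+1)N_0$ vectors of type (\ref{eq:particle}) from the level below. By induction, $\|X\|^2\le C\lambda$. The $r$ possible slots are disjoint and equally likely, so for any fixed $v$,
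$$\E|\langle X,v\rangle|\le C\sqrt{\lambda/r}\,\|v\|.$$
Lemma \ref{lem:mayer} thus applies with $b=C\lambda$ and $\zeta=C\lambda/\sqrt r$. Our choice of $L$ gives $\zeta^{L+1}=O(n^{-6})$. Choose $\kappa$ so small that $\exp(bN_0^2)\le n^2$. The $L^1$ distance in the lemma is then $O(n^{-2})$.

Attach independent variables in advance to all potential sites, of which there are at most $Cn$. Pass from $\pi_0$ to $\pi_1$ by changing the law of one offspring number at a time, in order of decreasing level. At each step, condition on all variables except those of the current site and its descendants. If the site is absent, nothing changes. If it is present, $\theta$ is a fixed vector plus $X_1+\cdots+X_N$, with i.i.d.\ summands. Each step therefore changes the law of $y$ by $O(n^{-2})$, and the total is $O(n^{-1})$.
\end{proof}

\subsection{Very weak knots}

The last construction embeds the sparse vector problem. It is a variant of the lower bound of Carpentier and Verzelen (2019), with Chebyshev polynomials used as in Wu and Yang (2019).

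\begin{proposition}
\label{prop:weak}
For $\eps>0$ there is $\kappa>0$ with the following property. If $k\to\infty$ with $k=o(n)$, and $L=L_n\ge1$ is an integer, there are priors $\pi_0,\pi_1$ whose marginals have chi-squared divergence at most $\exp\{Ck^2\exp(-2L)/n\}-1$. With probability tending to one, $K\le\eps k$ under $\pi_0$, and $k\le K_{\kappa/L}=K\le2k$ under $\pi_1$.
\end{proposition}

\begin{proof}
Let $b>0$ be small and put $\kappa=b^2/4$. Let $v_0,\ldots,v_L$ be the extremal points of the Chebyshev polynomial of degree $L$ on $[\kappa/L,L/4]$, and let $c_i$ be the Lagrange weights for extrapolating from these to zero. The weights add to one and alternate in sign. Applying them to the Chebyshev polynomial gives
$$\sum_i|c_i|=\cosh\{2L\,{\rm artanh}(b/L)\}\le\cosh(4b).$$
So $\sum_ic_i^+$ is close to one and $\sum_ic_i^-$ is close to zero, uniformly in $L$.

Let $\theta$ vanish except at the $M=\lfloor(n-p)/(p+1)\rfloor$ first multiples of $p+1$, and put $q=3k/\{2(p+1)M\}$. These coordinates are independent and symmetric. Each has absolute value $\sqrt{v_i}$ with probability $qc_i^-$ under $\pi_0$ and $qc_i^+$ under $\pi_1$, and is otherwise zero. A non-zero coordinate creates $p+1$ knots of energy at least $\kappa/L$. The claims about $K$ follow for small $b$.

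The two laws of a coordinate share their first $2L$ moments, and their $j$th moments differ by at most $2q(L/4)^{j/2}$. The marginal density under $\pi_0$ is at least half the standard normal density. By Hermite expansion, the divergence for one coordinate is at most
$$8q^2\sum_{j>2L}(L/4)^j/j!\le8q^2\exp(-2L).$$
Taking the product over coordinates finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}(b) and (c)]
Use Proposition \ref{prop:priors} for (b), and Proposition \ref{prop:weak} with $L=\lceil\log n\rceil$ for (c). Under $\pi_0$, a lower confidence bound exceeds the stated threshold with probability at most $\alpha+o(1)$. The same then holds under $\pi_1$. Since $\pi_1$ gives probability $1-o(1)$ to the stated class, it holds for some member of that class.
\end{proof}

\section{Tests for the number of windows}
\label{sec:tests}

We now prove Theorem \ref{thm:test}. For $k\le n^{1/3}$ both rates are of order $\sqrt n$, and the second one remains so for $k\le\sqrt n$.

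\subsection{Upper bounds}

For any $c\ge1$, reject when $\min_{K(s)\le k}\|y-s\|^2>n+C\sqrt n$. Under the null hypothesis the minimum is at most $\|W\|^2$, so the level is small for large $C$. The vectors $\theta-s$ lie in at most $n^k$ subspaces of dimension at most $k+2$. By a chi-squared tail bound, with probability tending to one,
$$\langle W,\theta-s\rangle^2\le Ck\log n\,\|\theta-s\|^2\quad\text{whenever }K(s)\le k.$$
Then $\|y-s\|^2\ge\|W\|^2+\frac12\|\theta-s\|^2-2Ck\log n$ for all these $s$. Hence $\rho_c^2\le C(\sqrt n+k\log n)$.

Next let $c>2$ and $k\ge n^{1/3}$. Choose $\eps$ with $(2+\eps)(1+2\eps)\le c$, and $g$ as in Proposition \ref{prop:approx}. Put $\omega^2=a\log(1+k/\sqrt n)$ and reject when $\hatt\Lambda>(1+\eps)k$. Since $(1+x)\log^2(1+x)\le x^2$ for $x\ge0$, (\ref{eq:mse2}) gives, for small $a$,
$$\E(\hatt\Lambda-\Lambda)^2\le C(\Lambda\log^2n+a^2k^2),$$
with $C$ not depending on $a$. Under the null hypothesis $\Lambda\le k$. If $R_{ck}(\theta)>B_0(1+2\eps)k/\omega^2$, Proposition \ref{prop:approx} gives $\Lambda>(1+2\eps)k$. By Chebyshev's inequality both error probabilities are at most $Ca^2+o(1)$. Choosing $a$ small gives $\rho_c^2\le Ck/\log(1+k/\sqrt n)$.

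\subsection{Lower bounds}

It suffices to find priors, concentrated with probability tending to one on the two hypotheses in (\ref{eq:test}), whose marginals are within $(1-\alpha)/2$ in total variation.

First compare $\theta=0$ with independent, symmetric $\theta_i=\pm an^{-1/4}$. The chi-squared divergence is $\cosh^n(a^2/\sqrt n)-1\le\exp(a^4/2)-1$, which is small for small $a$. With probability tending to one there are at least $n/3$ jumps, each of energy at least $4a^2/\sqrt n$. By (\ref{eq:link}), $\rho_c^2\ge\sqrt n/C$ for every fixed $c$.

For $k\ge\sqrt n$, apply Proposition \ref{prop:weak} with $2ck$ in place of $k$, with $\eps=1/(2c)$, and with $L=\lceil\log(1+k/\sqrt n)\rceil+L_0$. The divergence is small if the constant $L_0$ is large. Now (\ref{eq:link}) gives $\rho_c^2\ge\kappa ck/(4L)$, which settles the case $c>2$.

Finally let $c<2$ and $k\ge n^{1/3}$. Choose $\eps$ so that $c'=1/(\frac12+\eps)$ exceeds $c$, and apply Proposition \ref{prop:priors} with $c'k$ in place of $k$. With probability tending to one, $K\le k$ under $\pi_0$, while $R_{ck}\ge\frac14(c'-c)\kappa k\log n$ under $\pi_1$, by (\ref{eq:link}). This completes the proof. \qed

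\section{Concluding remarks}
\label{sec:remarks}

{\sl A. Information criteria.}
Proposition \ref{prop:priors} also limits point estimators, among them the number of windows chosen by AJIC or BJIC. Under either prior nearly all knots have energy at least a constant times $\log n$. Yet under one of them, any estimator of $K$ is wrong by a factor of almost $\{(p+1)/p\}^{1/2}$, with probability at least $\frac12-o(1)$. When $K\gg n^{1/2+\delta}$ and nearly all knots have energy at least $B/\log n$, the statistic in (\ref{eq:main}) multiplied by $\{(p+1)/p\}^{1/2}$ essentially attains this factor.

\smallskip
{\sl B. Monotone and convex curves.}
The fraction $p/(p+1)$ is a worst case, caused by cancellation. Suppose all knots have energy at least $\lambda$ and all $\mu_i$ have the same sign, as for a monotone staircase or a convex broken line. Each half of a branching interval then has $|A_0^*|\ge2^{1/2-p}\sqrt\lambda$, so for small $\tau$ every branching is visible. For such curves the same statistic satisfies (\ref{eq:main}) with $p/(p+1)$ replaced by one.

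\smallskip
{\sl C. Open cases.}
We have not determined the rate at $c=2$, the analogue of Theorem \ref{thm:test} for $p\ge2$, or $f^*$ when $\lambda$ is of exact order $\log n$ or $1/\log n$. Theorem \ref{thm:count}(b) allows an arbitrarily small fraction of knots with low energy, and we do not know whether these can be removed. The results are asymptotic, and the constants have not been tuned for use at moderate sample sizes.

\end{document}
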